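\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathfrak{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp convergence of frozen-velocity training\\ for score-based reaction-diffusion solvers}
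\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based neural ODE solvers for reaction-diffusion equations are trained by repeated regression. A frozen velocity transports particles and their scores over a time window, and a new velocity is fitted to these scores. We determine when this iteration converges. Without regularization it can cycle on windows of any length. With a penalty on the residual of the velocity equation, it converges geometrically from every starting point, up to the approximation and optimization errors. The model class may be nonconvex, and the admissible window length depends on it only through first-derivative bounds. The rate is governed by an explicit constant $\kappa$ of the regression times, and the threshold $\kappa=1/2$ is sharp. With $n$ equally weighted times per window, convergence holds for all model classes exactly when $n\le5$. On the torus we also prove a priori error bounds for the discrete scheme, with adaptive weights, Heun steps and reused random particles. For smooth models the particle error decays faster than the Monte Carlo rate.
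\end{abstract}

\section{Introduction}\label{sec:intro}

A positive solution of the reaction-diffusion-advection equation
\begin{equation}\label{eq:rd}
  \partial_t\rho+\nabla\!\cdot(\rho\,b)=\gamma\Delta\rho+g(t,x,\rho)\,\rho
\end{equation}
is transported by the velocity $v_\rho=b-\gamma\nabla\log\rho$ while its mass changes at the rate $g$. Hou and Li~\cite{HL} use this fact to build a grid-free solver. Their particles follow a neural velocity and carry a log-density, a score and a weight. Training proceeds over windows of length $W$. The current velocity is frozen, its particles produce labels, and the network is refitted to these labels. The loss also has a regularizer, which is the residual of the equation satisfied by $v_\rho$.

The theory in~\cite{HL} shows that a velocity with a small self-consistency residual induces an accurate density. It does not show that training finds such a velocity, and the frozen iteration does not minimize this residual. The connection between the scheme and the error bound is left open there.

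The main obstacle is a loss of derivatives. Linearize the unregularized iteration for the heat equation at a constant density. A velocity error of frequency $\xi$ then obeys
\[
  u^{k+1}(t)=-\gamma|\xi|^2\int_0^t u^k(s)\dd s .
\]
This map is unbounded on every window. Shortening the window helps only for a model of limited resolution, and the required length tends to zero as the model is enlarged. There are further difficulties: a network class is not convex, the training distribution moves with the iterate, and the same particles are used throughout.

In this paper we show that the regularizer removes the loss of derivatives. It forces the velocity error to stay close to an orbit $e^{-tA}c$ of a self-adjoint semigroup. The resulting label error is then close to $(e^{-tA}-1)c$, which is bounded by $c$ at every frequency. One regression therefore acts, to leading order, as a bounded spectral multiplier, and we compute it. Our contributions are:
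\begin{itemize}
  \item geometric convergence of the nonlinear iteration on arbitrary model classes, for the velocity, the log-density and the score (Section~\ref{sec:contraction});
  \item an explicit condition on the regression times, which the four times per window of~\cite{HL} satisfy and six do not (Section~\ref{sec:times});
  \item examples showing that the regularizer is necessary and that the condition is sharp (Section~\ref{sec:sharp});
  \item a priori bounds for the discrete scheme, on fixed windows and on shrinking windows (Section~\ref{sec:scheme}).
\end{itemize}
The reaction rate need not be monotone in the density.

\paragraph{Related work.}
Self-consistency was formulated by Shen et al.~\cite{Shen22}. Bounds of the KL divergence by a residual are proved in~\cite{BV,SW,WL}, and for equations with reaction in~\cite{HL}. The frozen loss appears, with one gradient step per iteration, in Li et al.~\cite{LHS}. The closest error analysis is that of Li and Liu~\cite{LL} for aggregation-diffusion equations. They differentiate through the trajectories, so their method has no outer iteration. Their bound on the KL divergence has discretization terms of order $N^{-1/2}+\Delta t$, up to logarithms, with the optimization error measured on an independent batch of $N$ particles. We treat the frozen iteration with reused particles. Under stronger smoothness, the corresponding terms become $(\log N/N)^{2m/d}+\Delta t^4$.

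Convergence of stop-gradient training has recently been proved for flow maps~\cite{SG,Nath}, where the underlying equation is of first order. Repeated regression can diverge in dynamic programming~\cite{TV}. It contracts in performative prediction when the data depend weakly on the model~\cite{PP}, which fails here because of the derivative loss. The score equation is used as a penalty in~\cite{Lai} and as the main loss in~\cite{Hu}. Stabilizing a scheme by a consistent least-squares term is a classical idea in finite elements~\cite{HFH}. Our proof uses a variant of the residual identity in~\cite[Proposition~2.7]{HL}, and a sampling inequality of the kind developed in~\cite{NWW}.

Section~\ref{sec:main} states the results for the iteration, and Section~\ref{sec:scheme} those for the discrete scheme. Section~\ref{sec:examples} checks the assumptions on examples, and Section~\ref{sec:conclusion} discusses the limitations. The proofs are in Appendices~\ref{app:contraction}--\ref{app:discrete}.

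\section{The frozen-velocity iteration}\label{sec:main}

\subsection{Problem setting}

Let $\Omega$ be $\R^d$ or $\T^d=(\R/2\pi\mathbb Z)^d$. Let $\gamma>0$, let $b$ and $g$ be smooth, and let $\rho>0$ be a smooth solution of \eqref{eq:rd} on $[0,T]$. We rescale so that $\int\rho_0=1$. The windows are $I_j=[T_j,T_{j+1}]$ for $0\le j<J$, with $T_j=jW$ and $W=T/J\le1$. The \emph{model class} $\cV_j$ is a set of smooth vector fields on $I_j\times\Omega$.

A choice of one field in each window induces a density $\mu$ by
\[
  \partial_t\mu+\nabla\!\cdot(\mu v)=g(t,x,\mu)\,\mu,\qquad\mu_0=\rho_0 .
\]
We write
\[
  u=v-v_\rho,\qquad h=\log(\mu/\rho),\qquad y=-\gamma\nabla h .
\]
The label produced by $v$ is $z=b-\gamma\nabla\log\mu=v_\rho+y$. We also set $\dv_\rho u=\rho^{-1}\nabla\!\cdot(\rho u)$ and $\Gamma(t,x,h)=g(t,x,\rho(t,x)e^h)$. The Jacobian of $v$ is $\nabla v$, and matrices carry the operator norm.

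The training density is given by the adaptive weights of~\cite{HL},
\begin{equation}\label{eq:weights}
  w_t=\frac{\mu_t}{2\int\mu_t}+\frac{e^{G_t}\mu_t}{2\int e^{G_t}\mu_t},\qquad t\in I_j .
\end{equation}
Here $G_t(X_t)=\widehat G^{(j)}(X_0)$ along trajectories, and the predicted growth $\widehat G^{(j)}$ is a given smooth function. The choice $\widehat G^{(j)}=0$ gives the physical weights.

\begin{assumption}\label{ass:main}
There are constants $\Lambda,\Lambda'$ with the following properties.
\begin{enumerate}
  \item[(a)] $|\nabla v_\rho|\le\Lambda$, and every $v\in\cV_j$ satisfies $|u|,|\nabla u|,|\dv_\rho u|\le\Lambda$. The fields $\nabla\dv_\rho u$ and $(\partial_t+v_\rho\cdot\nabla)u$ are bounded, by a constant that may depend on $v$.
  \item[(b)] $\Gamma_h\le\Lambda$ everywhere. For $|h|\le e^{\Lambda T}$, the function $\Gamma$ and its partial derivatives $\Gamma_x,\Gamma_h,\Gamma_{xh},\Gamma_{hh}$ are bounded by $\Lambda'$. So are $\widehat G^{(j)}$ and $\nabla\widehat G^{(j)}$.
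\end{enumerate}
\end{assumption}

No uniform bound is imposed on second derivatives or on time derivatives. The class may thus contain arbitrarily high frequencies, and its labels may be arbitrarily large.

\subsection{Loss function}\label{sec:loss}

Put $\cL_vf=(v\cdot\nabla)f+(\nabla v)^\top f$. The residual of the velocity equation is
\begin{equation}\label{eq:P}
  P(v;\mu)=(\partial_t+\cL_v)(v-b)-\gamma\nabla(\nabla\!\cdot v)+\gamma\,\partial_xg(t,x,\mu)-\mu\,\partial_\rho g(t,x,\mu)\,(v-b).
\end{equation}
The residual $P^{\rm HL}$ of~\cite{HL} has $\nabla(v\cdot(v-b))$ in place of $\cL_v(v-b)$, so that
\begin{equation}\label{eq:PHL}
  P^{\rm HL}-P=\bigl((\nabla u)^\top-\nabla u\bigr)v .
\end{equation}
The two agree when $v-b$ is a gradient, and always when $d=1$. We use \eqref{eq:P}, which matches the ODE of the carried score also for non-gradient models.

Fix a window $I_j$ and the fields on the earlier windows. Bars denote quantities generated by a frozen field $\bar v\in\cV_j$. Let $\nu$ be a probability measure on $[0,1]$, which gives the regression times. The loss is $L(v;\bar v)=\cR(v;\bar v)^2+\alpha\,\cP(v;\bar v)^2$, where
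\[
  \cR^2=\int\Bigl[\int|v-\bar z|^2\,\bar w\dd x\Bigr]_{t=T_j+\tau W}\nu(\mathrm d\tau),\qquad
  \cP^2=\frac1W\int_{I_j}\int|P(v;\bar\mu)|^2\,\bar w\dd x\dd t .
\]
The constant that governs the iteration is
\begin{equation}\label{eq:kappa}
  \kappa(\nu)=\sup_{s\ge0}\frac{\hat\nu(s)}{\hat\nu(2s)}-1,\qquad\hat\nu(s)=\int e^{-s\tau}\nu(\mathrm d\tau).
\end{equation}
It does not depend on the equation.

\subsection{Convergence of the iteration}\label{sec:contraction}

With all norms taken in $L^2(\rho_t)$, define
\begin{gather*}
  \cE(v)=\sup_{t\in I_j}\bigl(\|u_t\|+\|h_t\|+\|\nabla h_t\|\bigr),\qquad
  \beta_j=\|h_{T_j}\|+\|\nabla h_{T_j}\|,\\
  \sd(v)=\|u_{T_j}\|+\Bigl(\frac1W\int_{I_j}\|P(v;\rho)\|^2\dd t\Bigr)^{1/2}.
\end{gather*}
Thus $\cE$ is the error on the window, and $\beta_j$ is the error inherited from earlier windows, with $\beta_0=0$. The quantity $\sd(v)$ measures how well $v$ approximates $v_\rho$. On the torus, $\sd(v)\le C\|v-v_\rho\|_{C^2(I_j\times\T^d)}$. The function $h$ is bounded (Appendix~\ref{app:equations}), so the divergence $\KL(\mu_t\|\rho_t)=\int(\mu h-\mu+\rho)$ and the squared self-consistency residual $\int\mu|v-z|^2$ are both at most $C\cE^2$.

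\begin{theorem}[Geometric convergence]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\nu(\{0\})\ge\omega>0$ and $\kappa(\nu)\le\kappa$. Let $v^*,v^0,v^1,\ldots\in\cV_j$ and $\eps\ge0$. Suppose that one of the following holds.
\begin{enumerate}
  \item[(i)] $2\kappa<q<1$, $\alpha>0$, and $L(v^{k+1};v^k)\le L(v^*;v^k)+\eps^2$ for all $k$.
  \item[(ii)] $\kappa<q<1$, $0<\alpha\le\alpha_0$, and $\frac{\mathrm d}{\mathrm d\theta}L\bigl(v^{k+1}+\theta(v^*-v^{k+1});v^k\bigr)\big|_{\theta=0}\ge-\eps^2$ for all $k$.
\end{enumerate}
If $W\le W_0$, then for all $k\ge0$,
\begin{equation}\label{eq:main}
  \cE(v^k)\le C\bigl(q^k\,\sd(v^0)+\sd(v^*)+\eps+\beta_j\bigr).
\end{equation}
The constant $\alpha_0>0$ depends only on $\Lambda,\Lambda',\gamma,T,\omega,\kappa,q$. The constants $W_0>0$ and $C$ depend only on these and on $\alpha$.
\end{theorem}

Part (i) covers approximate minimizers on any class. Part (ii) covers approximate stationary points on a convex class, so it needs no global optimization, although the loss is not convex in $v$. The constants involve neither the size of the class nor, except through $\Lambda$ and $\Lambda'$, the dimension.

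If $v_j$ is the field retained on $I_j$, then $\beta_{j+1}\le\cE(v_j)$. Induction on $j$ therefore extends \eqref{eq:main} to $[0,T]$, without $\beta_j$ and with a constant $(2C)^J$. The number $J$ stays fixed as the accuracy is increased.

\subsection{The regression times}\label{sec:times}

Consider the left-endpoint rule with an extra weight $a\ge0$ on the first time,
\[
  \nu_{n,a}=\frac1{1+a}\Bigl(a\,\delta_0+\frac1n\sum_{l=0}^{n-1}\delta_{l/n}\Bigr).
\]

\begin{proposition}\label{prop:times}
\begin{enumerate}
  \item[(i)] $\kappa(\nu_{n,0})=\max_{0\le x\le1}\frac{x-x^n}{1+x^n}<1$. It is below $1/2$ for $n\le5$ and above $1/2$ for $n\ge6$.
  \item[(ii)] $2\kappa(\nu_{n,1/5})\le35/36$ for every $n$.
\end{enumerate}
\end{proposition}

The experiments of~\cite{HL} use $n=4$, for which $\kappa\approx0.42$. If their time step is halved at fixed $W$, the condition of Theorem~\ref{thm:main}(i) is lost. They also keep the fit of the initial velocity in the loss of the first window, with weight $0.2$. By part (ii), an extra weight of this size in every window restores the condition for all time steps.

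\subsection{Necessity of the regularizer and sharpness}\label{sec:sharp}

The next two results concern the first window, with each regression solved exactly. The \emph{heat example} is $\Omega=\T$, $b=g=0$ and $\rho=1/2\pi$, with physical weights.

\begin{theorem}[Cycles without the regularizer]\label{thm:cycle}
Let $\alpha=0$ and $\nu\ne\delta_0$, and let $W$ be arbitrary.
\begin{enumerate}
  \item[(i)] For every equation \eqref{eq:rd} on $\T^d$, every smooth positive solution and every $m$, there is a field $f\ne0$ with $f(0,\cdot)=0$ and $\|f\|_{C^m}\le1$ that has the following property. On the class $\{v_\rho+\theta f:|\theta|\le1\}$, the iteration started at any $\theta\neq0$ eventually alternates between $\theta=1$ and $\theta=-1$.
  \item[(ii)] In the heat example, the same cycle occurs for $f=\xi^{-1}\sin\xi x$ and all large integers $\xi$. These classes satisfy Assumption~\ref{ass:main} with $\Lambda=1$, and the error $\cE$ on the cycle tends to infinity with $\xi$.
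\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Consider the heat example with any $\alpha>0$. For all sufficiently small $W$, there are classes that contain $v_\rho$, satisfy Assumption~\ref{ass:main} with $\Lambda=1$, and behave as follows.
\begin{enumerate}
  \item[(i)] If $\kappa(\nu)>1/2$, the iteration has a cycle of period two on a class of three fields.
  \item[(ii)] If $0<\kappa'<\kappa(\nu)<1$, the iteration on a segment $\{\theta f:|\theta|\le\theta_0\}$ satisfies $\lim_k|\theta^{k+1}/\theta^k|>\kappa'$ for every $\theta^0\ne0$.
\end{enumerate}
\end{theorem}

So the threshold $1/2$ in Theorem~\ref{thm:main}(i) and the rate $\kappa$ in Theorem~\ref{thm:main}(ii) cannot be improved.

\section{Numerical scheme}\label{sec:scheme}

\subsection{Time integration and particle data}

In this section $\Omega=\T^d$, $\alpha>0$, and Assumption~\ref{ass:main} holds. Following~\cite{HL}, we draw three ensembles of $N\ge2$ independent points, each from a smooth positive density $\pi_0$, and assign one ensemble to each window. No further samples are drawn. The particles solve
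\begin{equation}\label{eq:char}
\begin{aligned}
  \dot X&=v,\qquad\dot\ell=-\nabla\!\cdot v+g,\qquad\dot\lambda=g,\\
  \dot S&=-(\nabla v)^\top S-\nabla(\nabla\!\cdot v)+\partial_xg+e^\ell\,\partial_\rho g\,S,
\end{aligned}
\end{equation}
with $g$ evaluated at $(t,X,e^\ell)$. The initial values are $\ell=\log\rho_0$, $\lambda=\log(\rho_0/\pi_0)$ and $S=\nabla\log\rho_0$. By the method of characteristics, $\ell_t=\log\mu_t(X_t)$, $S_t=\nabla\log\mu_t(X_t)$ and $\mathbb E[e^{\lambda_t}f(X_t)]=\int f\mu_t$; see~\cite[Lemma~2.6]{HL}.

We integrate \eqref{eq:char} by Heun's method with step $\Delta t=W/n$ and nodes $t_l=T_j+l\Delta t$. The weights and the discrete loss $\widehat L=\widehat\cR^2+\alpha\widehat\cP^2$ are
\begin{gather*}
  w^i_l=\frac12\sum_{G\in\{0,\widehat G^{(j)}\}}\frac{e^{\lambda^i_l+G(X^i_0)}}{\sum_{i'}e^{\lambda^{i'}_l+G(X^{i'}_0)}},\\
  \widehat\cR^2=\sum_{l=0}^{n-1}\nu_{n,a}(\{l/n\})\sum_iw^i_l\bigl|(v-b)(t_l,X^i_l)+\gamma S^i_l\bigr|^2,\qquad
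  \widehat\cP^2=\frac1n\sum_{l=0}^{n-1}\sum_iw^i_l\bigl|P(v;e^{\ell^i_l})(t_l,X^i_l)\bigr|^2 ,
\end{gather*}
where the particle data come from the frozen field, and the sum over $G$ always has two terms.

A \emph{run} treats the windows in order. On $I_j$ it starts from any field in $\cV_j$ and performs $k$ regressions, each minimizing $\widehat L$ over $\cV_j$ up to $\eps^2$. It then advances all particles with the last field $v_j$. Let $\mu$ be the density induced by $v_0,\dots,v_{J-1}$, and put
\[
  \eps_{\rm app}=\max_j\inf_{v\in\cV_j}\|v-v_\rho\|_{C^2(I_j\times\T^d)} .
\]

\subsection{Fixed windows}

\begin{theorem}\label{thm:fixed}
Let $a=1/5$ and $m\ge2$. Let the fields in $\cV_j$ and the functions $\widehat G^{(j)}$ be bounded by $B$ in $C^{m+2}$. There are $q<1$ and $W_0>0$ such that the following holds for $W\le W_0$, sufficiently small $\Delta t$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every run satisfies
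\[
  \max_j\cE(v_j)\le C\Bigl(q^k+\eps_{\rm app}+\eps+\Delta t^2+\Bigl(\frac{\log(N/\delta)}N\Bigr)^{m/d}\Bigr).
\]
The constant $C$ may depend on $W$. It does not depend on $k,n,N,\delta,\eps$, and it depends on the classes only through $B$ and $\Lambda$. If each class has at most $V$ elements, the last term may be replaced by $\bigl((J\log V+\log(2Jn/\delta))/N\bigr)^{1/2}$.
\end{theorem}

For $m>d/2$ the particle error is smaller than $N^{-1/2}$. This is possible because the carried score is a label without sampling noise. The second form has an exponent independent of $d$. It applies to networks stored in finite precision, for which $\log V$ is proportional to the number of bits.

\subsection{Shrinking windows}

One can also keep $n$ fixed and let $W\to0$. For smooth classes this gives a bound that is uniform in $W$. It covers the quadratic loss of~\cite{HL} without modification, that is, with $a=0$ and the residual $P^{\rm HL}$.

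\begin{theorem}\label{thm:shrink}
Fix $n\ge1$ and $a\ge0$, and use either $P$ or $P^{\rm HL}$. Let the fields in $\cV_j$ and the functions $\widehat G^{(j)}$ be bounded by $B$ in $C^{34d+70}$, and let $|\widehat G^{(j+1)}-\widehat G^{(j)}|\le BW$. Let $W$ be sufficiently small and $N\ge W^{-2}/\delta$. With probability at least $1-\delta$, every run with $k\ge3$ satisfies
\[
  \sup_{0\le t\le T}\KL(\mu_t\|\rho_t)\le C\bigl(\eps_{\rm app}^2+\eps^2+W^4\bigr).
\]
The constant $C$ does not depend on $W,N,k,\delta,\eps$, and it depends on the classes only through $B$ and $\Lambda$.
\end{theorem}

We have not optimized the smoothness index. No condition on $\kappa$ appears because a class with this much smoothness has negligible amplitude at the frequency $W^{-1/2}$, where the cycle of Theorem~\ref{thm:sharp} occurs.

\section{Examples}\label{sec:examples}

\subsection{Periodic problems}

On $\T^d$, Assumption~\ref{ass:main} requires only that the classes and the predicted growth be bounded in $C^1$ in space, and that $r\,\partial_\rho g(t,x,r)$ be bounded above. This includes linear sources, the Fisher--KPP rate, and the Wasserstein--Fisher--Rao rate $-\beta\log(\rho/\pi)$ with a smooth positive target $\pi$. It also includes bistable rates such as $(1-\rho)(\rho-\frac13)$.

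For $\cV_j$ one can take the two-layer networks of a given width in the inputs $(t,\cos x_i,\sin x_i)$, with a smooth non-polynomial activation and $C^{m+2}$ norm at most $B$. If $B>\|v_\rho\|_{C^{m+2}}$, then $\eps_{\rm app}\to0$ as the width grows, because such networks are dense in $C^{m+2}$ on compact sets~\cite{Pinkus}. The constants in Theorem~\ref{thm:fixed} do not change with the width.

\subsection{Fisher--KPP equation with Gaussian data}

The Fisher--KPP experiments of~\cite{HL} have $\Omega=\R^d$, $b=0$, $g=k_0(1-\rho/K_0)$ and an isotropic Gaussian $\rho_0$. Let $\rho^{\rm h}_t$ be the heat flow of $\rho_0$, with variance $\sigma_t^2$ and velocity $v^{\rm h}$. The comparison principle gives $C^{-1}\rho^{\rm h}\le\rho\le C\rho^{\rm h}$. All spatial derivatives of $\rho$ are bounded, so interpolation on unit balls gives $|\nabla^i(\rho^2)|\le C_i(\rho^{\rm h})^{3/2}$.

By Duhamel's formula, each spatial derivative of $\rho-e^{k_0t}\rho^{\rm h}$ is then bounded by a multiple of a Gaussian of variance $\sigma_t^2-\sigma_0^2/3$. Hence $v_\rho-v^{\rm h}$ and its derivatives decay at a Gaussian rate. Assumption~\ref{ass:main} therefore holds, with physical weights, for any class of fields $v^{\rm h}+f$ in which $f$ is smooth and compactly supported and $(1+|x|)|f|+|\nabla f|$ is uniformly bounded.

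\section{Conclusion and discussion}\label{sec:conclusion}

The velocity regularizer determines whether frozen-velocity training converges uniformly over model classes. With it, one window length serves all classes with given first-derivative bounds, and the regression times fix the rate. Without it, no window length does. In practice, the analysis suggests keeping a fixed weight on the first time of each window when the time step is refined.

The results have several limitations. For nonconvex classes we assume that each regression is solved to a tolerance, and we do not analyze the optimizer. We use the quadratic loss, whereas the experiments of~\cite{HL} use a Huber loss. We have not computed $W_0$, so we do not certify their window length. The constant in Theorem~\ref{thm:fixed} grows with the number of windows, and Theorem~\ref{thm:shrink} removes this growth only for smooth classes. Finally, the discrete results are proved on the torus, and growth rates that are unbounded on $\R^d$ are not covered.

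\appendix

\section{The contraction estimate}\label{app:contraction}

This appendix proves Theorem~\ref{thm:main}. Until Section~\ref{app:step}, constants $C$ depend only on $\Lambda,\Lambda',\gamma,T,\omega$.

\subsection{Error equations}\label{app:equations}

We omit the arguments $(t,x)$ of $\Gamma$. The equations for $\mu$ and $\rho$ give
\begin{align}
  (\partial_t+v\cdot\nabla)\log\mu&=-\nabla\!\cdot v+\Gamma(h),\notag\\
  (\partial_t+v\cdot\nabla)\log\rho&=-\nabla\!\cdot v+\dv_\rho u+\Gamma(0).\label{eq:logrho}
\end{align}
Their difference is
\begin{equation}\label{eq:h}
  (\partial_t+v\cdot\nabla)h=-\dv_\rho u+\Gamma(h)-\Gamma(0).
\end{equation}
Along a trajectory, $\frac{\mathrm d}{\mathrm dt}|h|\le\Lambda+\Lambda|h|$ almost everywhere. So $\mu$ exists on $[0,T]$ and $|h|\le e^{\Lambda T}$.

Apply $-\gamma\nabla$ to \eqref{eq:logrho}, and use $\nabla(v\cdot\nabla\phi)=\cL_v\nabla\phi$. Insert the result in \eqref{eq:P}, together with $v-b=u-\gamma\nabla\log\rho$ and $\Gamma_x=\partial_xg+\Gamma_h\nabla\log\rho$. For any $\bar\mu=\rho e^{\bar h}$ this gives
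\begin{equation}\label{eq:Pu}
  P(v;\bar\mu)=(\partial_t+\cL_v)u-\gamma\nabla\dv_\rho u-\Gamma_h(\bar h)u+\gamma\bigl(\Gamma_x(\bar h)-\Gamma_x(0)\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:Pdiff}
  |P(v;\bar\mu)-P(v;\rho)|\le C|\bar h| .
\end{equation}
Applying $-\gamma\nabla$ to \eqref{eq:h} and comparing with \eqref{eq:Pu} for $\bar h=h$, we obtain
\begin{equation}\label{eq:R}
  \bigl(\partial_t+\cL_v-\Gamma_h(h)\bigr)(u-y)=P(v;\mu).
\end{equation}

\subsection{Norms on a window}\label{app:norms}

Shift time so that the window is $[0,W]$. The subscript $0$ now refers to its start, and $\beta=\beta_j$. Let $\Psi_t$ be the flow of $v_\rho$ from this time.

Write $\bar w_t=\psi_t\bar\mu_t$. The function $G_t$ in \eqref{eq:weights} is bounded. It is Lipschitz with constant $C$, because all velocities have Lipschitz constant at most $2\Lambda$, and it satisfies $(\partial_t+v_\rho\cdot\nabla)G=-\bar u\cdot\nabla G$. The two normalizing integrals lie in $[1/C,C]$ and have logarithmic derivatives bounded by $\Lambda'$. Hence
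\[
  |\log\psi|+|\nabla\log\psi|+|(\partial_t+v_\rho\cdot\nabla)\log\psi|\le C .
\]
The finite measure $\varpi=\psi_0\rho_0$ does not depend on $\bar v$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\varpi)$, and put $\|f\|_t=\|f_t\circ\Psi_t\|$. Liouville's formula gives
\begin{equation}\label{eq:rhostar}
  \rho^*_t:=(\rho_t\circ\Psi_t)\det\nabla\Psi_t=\rho_0\exp\int_0^t\Gamma(s,\Psi_s,0)\dd s .
\end{equation}
Therefore $\bar w_t=e^{\bar h_t+O(W)}(\Psi_t)_\#\varpi$. It follows that $\|\cdot\|_t$ is equivalent to the $L^2$ norms of $\rho_t$, $\bar\mu_t$ and $\bar w_t$, and that
\begin{equation}\label{eq:weightchange}
  \bigl|\|f\|_{L^2(\bar w_t)}-\|f\|_t\bigr|\le CW\|f\|_t+C\|f\|_\infty\|\bar h\|_t .
\end{equation}
The flow of any $v\in\cV_j$ maps $\mu_0$ to $e^{O(W)}\mu_t$. Gr\"onwall's inequality along this flow and Minkowski's inequality then show that
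\begin{equation}\label{eq:transport}
  |(\partial_t+v\cdot\nabla)\zeta|\le C|\zeta|+f\quad\text{implies}\quad\sup_t\|\zeta\|_t\le C\|\zeta_0\|+C\int_0^W\|f\|_t\dd t .
\end{equation}

Let $D$ be the closure in $L^2(\varpi)$ of the gradient on $C_c^\infty(\Omega)$. By a cutoff argument, its domain contains the smooth bounded functions with bounded gradient. A smooth bounded field $U$ with bounded $\dv_\varpi U$ lies in the domain of $D^*$, and $D^*U=-\dv_\varpi U$. The operator $A=\gamma DD^*$ on vector fields is self-adjoint and nonnegative. Define
\[
  (\sS c)(\tau)=e^{-\tau WA}c,\qquad(\sK c)(\tau)=c-e^{-\tau WA}c .
\]
Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu\otimes\varpi)$. The atom of $\nu$ at $0$ gives
\begin{equation}\label{eq:atom}
  \sqrt\omega\,\|c\|\le\|\sS c\|_\nu\le\|c\|,\qquad\|\sK c\|_\nu\le\|c\| .
\end{equation}
Moreover $\sS^*\sS=\hat\nu(2WA)$ and $\sS^*\sK=\hat\nu(WA)-\hat\nu(2WA)$. By \eqref{eq:kappa} and the spectral theorem, $0\le\sS^*\sK\le\kappa\,\sS^*\sS$. The Cauchy--Schwarz inequality for this nonnegative form yields
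\begin{equation}\label{eq:spectral}
  |\langle\sS c,\sK\bar c\rangle_\nu|\le\kappa\,\|\sS c\|_\nu\|\sS\bar c\|_\nu .
\end{equation}
For $v\in\cV_j$ put $c=u_0$ and
\[
  p(v)^2=\frac1W\int_0^W\|P(v;\rho)\|_t^2\dd t,\qquad E(v)=\|\sS c\|_\nu+\sqrt W\,p(v).
\]
Then $E(v)+p(v)\le C\sd(v)$. We will show that the iteration contracts $E$.

\subsection{The velocity and its label}

\begin{lemma}\label{lem:parabolic}
Every $v\in\cV_j$ satisfies
\[
  \sup_t\|u_t\circ\Psi_t-e^{-tA}c\|\le C\sqrt W\,E(v),\qquad\int_0^W\|\dv_\rho u\|_t^2\dd t\le CE(v)^2 .
\]
In particular, $\|u\|_t\le CE(v)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Pu},
\[
  (\partial_t+\cL_{v_\rho})u-\gamma\nabla\dv_\rho u=f:=P(v;\rho)-\cL_uu+\Gamma_h(0)u .
\]
Since $|\nabla u|\le\Lambda$, we have $|f|\le|P(v;\rho)|+C|u|$. Put
\[
  F=\nabla\Psi_t,\qquad Q=F^\top F,\qquad U=F^{-1}(u\circ\Psi),\qquad\chi=(\dv_\rho u)\circ\Psi .
\]
Then $|F^{\pm1}-I|+|Q-I|\le Ct$, $|\dot Q|\le C$ and $Q\ge I/C$. From $\dot F=(\nabla v_\rho\circ\Psi)F$ we get
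\[
  \partial_t(QU)=\gamma\nabla\chi+F^\top(f\circ\Psi).
\]
The change of variables for a divergence gives $\chi=\dv_{\rho^*_t}U=-D^*U+\mathfrak a\cdot U$, where $\mathfrak a=\nabla\log(\rho_t^*/\varpi)$. By \eqref{eq:rhostar}, $|\mathfrak a|\le C$. Assumption~\ref{ass:main}(a) ensures that $\chi\in\operatorname{dom}D$, that $U\in\operatorname{dom}D^*$, and that $U$ is $C^1$ in time with values in $L^2(\varpi)$.

Let $U^0=e^{-tA}c$ and $r=U-U^0$. Then $r_0=0$, and for $t>0$,
\[
  Q\dot r+\gamma D(D^*r-\mathfrak a\cdot U)=F^\top(f\circ\Psi)-\dot QU+(Q-I)AU^0 .
\]
The last term has norm at most $Ct\|Ae^{-tA}c\|\le C\|c\|$. Take the inner product with $r$ and apply Young's inequality:
\[
  \frac{\mathrm d}{\mathrm dt}\langle Qr,r\rangle+\gamma\|D^*r\|^2\le\frac CW\|r\|^2+C\|c\|^2+CW\|P(v;\rho)\|_t^2 .
\]
Gr\"onwall's inequality on $[0,W]$ and \eqref{eq:atom} give
\[
  \sup_t\|r\|^2+\int_0^W\|D^*r\|^2\dd t\le CW\|c\|^2+CW^2p(v)^2\le CWE(v)^2 .
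\]
The first claim follows because $|u\circ\Psi-U|\le CW|U|$. The second follows from the formula for $\chi$ and the bound $2\gamma\int_0^W\|D^*U^0\|^2\dd t\le\|c\|^2$.
\end{proof}

\begin{lemma}\label{lem:label}
Let $v\in\cV_j$, $c^\sharp_t=c\circ\Psi_t^{-1}$ and $\zeta=y-u+c^\sharp$. Then
\[
  \sup_t\bigl(\|h\|_t+\|\zeta\|_t\bigr)\le C\beta+C\sqrt W\,E(v).
\]
Consequently $\cE(v)\le C(E(v)+\beta)$.
\end{lemma}

\begin{proof}
The bound on $h$ follows from \eqref{eq:h}, \eqref{eq:transport} and the second estimate of Lemma~\ref{lem:parabolic}.

Next, $(\partial_t+v\cdot\nabla)c^\sharp=(u\cdot\nabla)c^\sharp$ and $|\nabla c^\sharp|\le C$. Since $u-y=c^\sharp-\zeta$, equations \eqref{eq:R} and \eqref{eq:Pdiff} give
\[
  |(\partial_t+v\cdot\nabla)\zeta|\le C|\zeta|+C\bigl(|c^\sharp|+|u|+|h|\bigr)+|P(v;\rho)| .
\]
We have $\zeta_0=y_0$ and $\int_0^W\|P(v;\rho)\|_t\dd t\le Wp(v)\le\sqrt WE(v)$. So \eqref{eq:transport} bounds $\zeta$. The last claim follows from $y=\zeta+u-c^\sharp$.
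\end{proof}

\begin{lemma}\label{lem:loss}
Let $v,\bar v\in\cV_j$, and write $E=E(v)$ and $\bar E=E(\bar v)$. Then
\begin{gather*}
  \bigl|\cR(v;\bar v)-\|\sS c+\sK\bar c\|_\nu\bigr|\le C\beta+C\sqrt W(E+\bar E),\\
  \cP(v;\bar v)\le C\bigl(p(v)+\beta+\sqrt W\bar E\bigr),\qquad p(v)\le C\bigl(\cP(v;\bar v)+\beta+\sqrt W\bar E\bigr).
\end{gather*}
\end{lemma}

\begin{proof}
We have $v-\bar z=u-\bar y=f-\bar\zeta$, where $f=u-\bar u+\bar c^\sharp$ is bounded by $3\Lambda$. Remove $\bar\zeta$ by Lemma~\ref{lem:label}, and change the weight by \eqref{eq:weightchange}. Then use Lemma~\ref{lem:parabolic} to replace $f\circ\Psi_t$ by $e^{-tA}c+\bar c-e^{-tA}\bar c$. Each step costs at most $C\beta+C\sqrt W(E+\bar E)$, uniformly in $t$. The other two bounds follow from \eqref{eq:Pdiff} and Lemma~\ref{lem:label}.
\end{proof}

\subsection{One regression and the proof of Theorem~\ref{thm:main}}\label{app:step}

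We state the step in a form that also allows quadrature errors. Stars denote the values of $\cR$ and $\cP$ at $(v^*;\bar v)$, and $\sigma=\sd(v^*)+\eps+\beta$.

\begin{proposition}\label{prop:step}
Let $2\kappa<q<1$ and $C_0\ge1$. There are $W_0,\eta_0,C_1>0$, depending only on $\Lambda,\Lambda',\gamma,T,\omega,\kappa,q,C_0$, with the following property. If $W\le W_0$ and $v,\bar v,v^*\in\cV_j$ satisfy
\begin{equation}\label{eq:step}
  \cR\le(1+\eta_0)\cR^*+C_0\cP^*+\eps,\qquad\cP\le C_0(\cR^*+\cP^*+\eps),
\end{equation}
then $E\le q\bar E+C_1\sigma$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:loss} for $v^*$ gives
\begin{equation}\label{eq:star}
  \cR^*\le\|\sK\bar c\|_\nu+C(\sigma+\sqrt W\bar E),\qquad\cP^*\le C(\sigma+\sqrt W\bar E).
\end{equation}
Also $\|\sK\bar c\|_\nu\le C\bar E$ by \eqref{eq:atom}. Now allow $C$ to depend on $C_0$, and let $\eta_0\le1$. By \eqref{eq:step} and Lemma~\ref{lem:loss} for $v$,
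\[
  p(v)\le C(\bar E+\sigma),\qquad\|\sS c+\sK\bar c\|_\nu\le\|\sK\bar c\|_\nu+\err,\qquad\err=C\bigl((\sqrt W+\eta_0)(E+\bar E)+\sigma\bigr).
\]
Square the middle inequality and cancel $\|\sK\bar c\|_\nu^2$. With $X=\|\sS c\|_\nu$, the bound \eqref{eq:spectral} gives
\[
  X^2\le2\kappa X\bar E+C\bar E\,\err+\err^2 .
\]
Hence, for any $\vartheta>0$,
\[
  X\le2\kappa\bar E+\sqrt{C\bar E\,\err}+\err\le(2\kappa+\vartheta)\bar E+C_\vartheta\,\err .
\]
Add $\sqrt Wp(v)$. Choose $\vartheta<q-2\kappa$, and then take $W_0$ and $\eta_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove $E(v^{k+1})\le qE(v^k)+C\sigma$. Summing the geometric series then gives \eqref{eq:main}, by Lemma~\ref{lem:label} and $E(v^0)\le C\sd(v^0)$.

(i) Taking square roots in the hypothesis gives \eqref{eq:step} with $C_0=\max(\alpha^{1/2},\alpha^{-1/2})$. Proposition~\ref{prop:step} applies.

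(ii) Let $v=v^{k+1}$, $\bar v=v^k$, $f=v-v^*$ and $\alpha\le1$. The constants $C$ below do not depend on $\alpha$. The residual is quadratic in $v$, and its derivative in the direction $f$ is $P(v;\bar\mu)-P(v^*;\bar\mu)+\cL_ff$. We have $|\cL_ff|\le C|f|$ and $\|f\|_t\le C(E+\sigma)$.

Let $\mathcal N$ be the norm of $f$ in the $L^2$ space that defines $\cR$. Apply the identity $2\langle x,x-x'\rangle=|x|^2+|x-x'|^2-|x'|^2$ to both terms of the derivative of $L$. The hypothesis implies
\[
  \cR^2+\mathcal N^2+\alpha\cP^2\le(\cR^*)^2+\alpha\bigl(\cP^*+C(E+\sigma)\bigr)^2+\eps^2 .
\]
By \eqref{eq:star} and Lemma~\ref{lem:loss}, $p(v)\le C\alpha^{-1/2}(E+\bar E+\sigma)$. By \eqref{eq:weightchange} and Lemmas~\ref{lem:parabolic} and~\ref{lem:label}, $\mathcal N\ge X-C\sigma-C\sqrt W(E+\bar E)$. Therefore
\[
  \bigl(\|\sS c+\sK\bar c\|_\nu^2+X^2\bigr)^{1/2}\le\|\sK\bar c\|_\nu+\err,\qquad\err=C\bigl((\sqrt W+\sqrt\alpha)(E+\bar E)+\sigma\bigr).
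\]
Squaring now gives $2X^2\le2\kappa X\bar E+C\bar E\,\err+\err^2$, so $X\le(\kappa+\vartheta)\bar E+C_\vartheta\,\err$. Add $\sqrt Wp(v)$. Choose $\vartheta<q-\kappa$, then $\alpha_0$, and finally $W_0$ depending on $\alpha$.
\end{proof}

\section{Regression times and cycles}\label{app:cycles}

\paragraph{Proof of Proposition~\ref{prop:times}.}
(i) Put $x=e^{-s/n}$. Summing the geometric series gives $\hat\nu_{n,0}(s)/\hat\nu_{n,0}(2s)=(1+x)/(1+x^n)$, which proves the formula. The ratio $(x-x^n)/(1+x^n)$ is below $1$ on $[0,1]$. It is below $1/2$ exactly when $2x-3x^n<1$, and $2x-3x^n$ is nondecreasing in $n$. For $n=5$ its maximum is $\frac85(2/15)^{1/4}<1$. For $n=6$ and $x=2/3$ it equals $260/243>1$.

(ii) For $s>0$,
\[
  2\hat\nu_{n,0}(s)-3\hat\nu_{n,0}(2s)=\frac{(1-e^{-s})(2x-1-3e^{-s})}{n(1-x^2)}\le\frac{(1-3e^{-s})_+}{2s}\le\frac16 .
\]
The first inequality uses $2x-1-3e^{-s}\le x(1-3e^{-s})$ and $n(1-x^2)=2nx\sinh(s/n)\ge2sx$. The second holds because $\min_s(s/3+3e^{-s})=(1+\log9)/3>1$. For $\nu=\nu_{n,1/5}$ it follows that $2\hat\nu(s)-3\hat\nu(2s)\le\frac56(\frac16-\frac15)=-\frac1{36}$. Divide by $\hat\nu(2s)\le1$. \qed

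\paragraph{Proof of Theorem~\ref{thm:cycle}.}
Let $\langle\cdot,\cdot\rangle_\theta$ be the inner product that defines $\cR$ when $v_\rho+\theta f$ is frozen. The next parameter is the projection onto $[-1,1]$ of
\[
  \Theta(\theta)=\langle f,y_\theta\rangle_\theta/\langle f,f\rangle_\theta .
\]
It suffices to show that $\Theta(\theta)/\theta\le-2$ for $0<|\theta|\le1$.

(i) Let $\varphi$ be the first coordinate of $\Psi_t^{-1}$. It is constant along the exact flow, and $\nabla\varphi\neq0$. Take $f=t\sin(\xi\varphi)\nabla\varphi$ with an integer $\xi$. By \eqref{eq:h}, $h'=\partial_\theta h|_{\theta=0}$ solves
\[
  \bigl(\partial_t+v_\rho\cdot\nabla-\Gamma_h(0)\bigr)h'=-\xi t|\nabla\varphi|^2\cos(\xi\varphi)-t\,(\dv_\rho\nabla\varphi)\sin(\xi\varphi),\qquad h'_0=0 .
\]
Thus $h'=-\xi k_1\cos(\xi\varphi)+k_2\sin(\xi\varphi)$. The functions $k_1,k_2$ are smooth and independent of $\xi$, and $k_1>0$ for $t>0$. It follows that
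\[
  \partial_\theta y|_{\theta=0}=-\gamma\xi^2k_1\sin(\xi\varphi)\nabla\varphi+O(\xi).
\]
The function $\sin^2(\xi\varphi)$ tends weakly to $1/2$, and $\nu\ne\delta_0$. Hence $\xi^{-2}\Theta'(0)$ has a negative limit. Fix $\xi$ with $\Theta'(0)<-2$. Since $\Theta(0)=0$, multiplying $f$ by a small positive constant gives both $\Theta(\theta)/\theta\le-2$ on $[-1,1]$ and $\|f\|_{C^m}\le1$.

(ii) Put $s_t=\int\mu_t\sin^2\xi x$. Since $|h_t|\le t$, we have $e^{-W}/2\le s_t\le1$. Integration by parts and the continuity equation give
\[
  \int\mu_tfy=\gamma\int\mu_t\cos\xi x=-\gamma\theta\int_0^ts_{t'}\dd t',\qquad\int\mu_tf^2=\xi^{-2}s_t .
\]
So $\Theta(\theta)/\theta\le-\frac12\gamma\xi^2We^{-W}\int\tau\,\nu(\mathrm d\tau)\le-2$ for large $\xi$. For $\theta=\pm1$, $h_W(x)$ is a nonconstant function of $\xi x$ that does not otherwise depend on $\xi$. Hence $\|\partial_xh_W\|$ is proportional to $\xi$. \qed

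\paragraph{Proof of Theorem~\ref{thm:sharp}.}
Let $f=e^{-\gamma\xi^2t}\sin\xi x$, $s=\gamma\xi^2W$ and $\kappa_s=\hat\nu(s)/\hat\nu(2s)-1$. For small $W$ we can choose the integer $\xi$ so that $s$ lies in any prescribed open interval of $(0,\infty)$. We arrange $\kappa_s>1/2$ in (i) and $\kappa_s>\kappa'$ in (ii), and then fix $W$ and $\xi$.

Since $f$ solves the heat equation, $P(\theta f;\bar\mu)=O(\theta^2)$. By \eqref{eq:h}, the label of $\bar\theta f$ is $-\bar\theta(1-e^{-\gamma\xi^2t})\sin\xi x+O(\bar\theta^2)$. Therefore
\[
  L(\theta f;\bar\theta f)=\tfrac12\hat\nu(2s)(\theta+\kappa_s\bar\theta)^2+C_s\bar\theta^2+O(|\theta|^3+|\bar\theta|^3)
\]
with a constant $C_s$. Take $\theta_0\le1/\xi$ small.

For (i), use the class $\{0,\pm\theta_0f\}$. Since $(\kappa_s-1)^2<\kappa_s^2<(\kappa_s+1)^2$, the unique minimizer for $\bar\theta=\pm\theta_0$ is $\mp\theta_0$.

For (ii), compare a minimizer $\theta$ with $-\kappa_s\bar\theta$. This gives $(\theta+\kappa_s\bar\theta)^2\le C(|\theta|^3+|\bar\theta|^3)$. For small $\theta_0$ it follows that $\theta=-\kappa_s\bar\theta+O(|\bar\theta|^{3/2})$. So $\theta^k\to0$, and $|\theta^{k+1}/\theta^k|\to\kappa_s$. \qed

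\section{The discrete scheme}\label{app:discrete}

If the classes are bounded in $C^{m+2}$ with $m\ge2$, the solutions of \eqref{eq:char} stay in a fixed compact set. Near this set the right-hand side is bounded in $C^m$ on each window. The exact states are therefore bounded in $C^m$ as functions of $(t,X_0)$ on each window. No time step crosses a window boundary, so for small $\Delta t$ the Heun states are within $C\Delta t^2$ of the exact ones. These bounds are uniform over $W$ and over all choices of fields.

\subsection{Fixed windows}

Write $\|f\|_N^2=\frac1N\sum_i|f(X_0^i)|^2$ and $\|f\|_{\pi_0}^2=\int|f|^2\pi_0$.

\begin{lemma}[Sampling inequality]\label{lem:sampling}
Let $0<\eta\le1/2$. With probability at least $1-\delta$, each of the three ensembles satisfies, for all $f\in C^m$,
\[
  \bigl|\|f\|_N-\|f\|_{\pi_0}\bigr|\le C\eta\|f\|_{\pi_0}+C_\eta\Bigl(\frac{\log(N/\delta)}N\Bigr)^{m/d}\|f\|_{C^m},
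\]
where $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Divide the torus into cubes of side $r$, with $r^d$ comparable to $C_\eta\log(N/\delta)/N$. Use a single cube if this exceeds the volume of the torus. By Chernoff's inequality and a union bound, with probability at least $1-\delta$ the fraction of points in every cube is within a factor $1\pm\eta$ of its $\pi_0$-mass. Let $o(x)$ be the oscillation of $f$ on the cube containing $x$. On this event,
\[
  (1-\eta)\bigl(\|f\|_{\pi_0}-\|o\|_{\pi_0}\bigr)\le\|f\|_N\le(1+\eta)\bigl(\|f\|_{\pi_0}+\|o\|_{\pi_0}\bigr).
\]
Extend $f$ periodically, and let $B_x$ be the ball around $x$ of radius $r'=\sqrt d\,r/\eta$. On $B_x$, $f$ is within $C(r')^m\|f\|_{C^m}$ of a polynomial of degree less than $m$. The gradient of such a polynomial is bounded on $B_x$ by $C/r'$ times its root mean square. Hence
\[
  o(x)\le C\eta\Bigl(\frac1{|B_x|}\int_{B_x}|f|^2\Bigr)^{1/2}+C(r')^m\|f\|_{C^m}.
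\]
Square and integrate, using that $\pi_0$ is bounded above and below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $\eps_1=\Delta t^2+(\log(N/\delta)/N)^{m/d}$, and assume $n\ge2$. Consider first the exact states at a node. Apply Lemma~\ref{lem:sampling} to $e^{(\lambda+G)/2}\phi$, where $G\in\{0,\widehat G^{(j)}\}$ and $\phi$ is $1$, the regression residual or the velocity residual. These functions of $X_0$ are uniformly bounded in $C^m$, and $e^{\lambda+G}$ is bounded above and below. Passing to the Heun states changes each function by $O(\Delta t^2)$. So both residuals satisfy
\begin{equation}\label{eq:node}
  \Bigl|\Bigl(\sum_iw_l^i|\phi^i_l|^2\Bigr)^{1/2}-\|\phi\|_{L^2(\bar w_{t_l})}\Bigr|\le C\eta\|\phi\|_{L^2(\bar w_{t_l})}+C_\eta\eps_1 .
\end{equation}
This holds for all choices of fields simultaneously, so the fields may depend on the particles. In particular, $|\widehat\cR-\cR|\le C\eta\cR+C_\eta\eps_1$.

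For the regularizer we must also integrate in time. As a function of $X_0$, the velocity residual is a curve $\phi(t)$ in $L^2(\pi_0)$ with bounded second derivative. On $[t_l,t_{l+2}]$ it is within $C\Delta t^2$ of an affine curve. For affine curves in a Hilbert space, $\|\phi(t_l)\|^2+\|\phi(t_{l+1})\|^2$ and $\Delta t^{-1}\int_{t_l}^{t_{l+2}}\|\phi\|^2\dd t$ are comparable with absolute constants. Sum over $0\le l\le n-2$ and use \eqref{eq:node}. For small $\eta$,
\[
  \widehat\cP\le C\cP+C_\eta\eps_1,\qquad\cP\le C\widehat\cP+C_\eta\eps_1,
\]
with $C$ independent of $\eta$, $n$ and $W$.

Choose $v^*\in\cV_j$ with $\|v^*-v_\rho\|_{C^2}\le\eps_{\rm app}+\eps_1$. Every regression satisfies
\[
  \max\bigl(\widehat\cR,\sqrt\alpha\,\widehat\cP\bigr)\le\widehat\cR^*+\sqrt\alpha\,\widehat\cP^*+\eps .
\]
The comparisons above turn this into \eqref{eq:step}, with $C\eta$ in place of $\eta_0$, with $C_\eta(\eps+\eps_1)$ in place of $\eps$, and with $C_0$ independent of $\eta$, $n$ and $W$. By Proposition~\ref{prop:times}(ii), we may take $\omega=1/6$, $2\kappa=35/36$ and $q=71/72$ for all $n$. Fix $\eta$ with $C\eta\le\eta_0$. Proposition~\ref{prop:step}, Lemma~\ref{lem:label} and $\sd(v^0)\le C$ give
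\[
  \beta_{j+1}\le\cE(v_j)\le C\bigl(q^k+\eps_{\rm app}+\eps+\eps_1+\beta_j\bigr).
\]
Induction on $j$ proves the first bound.

For finite classes, at most $6JnV^{J+1}$ uniformly bounded functions enter \eqref{eq:node}. For each of them and $x\ge1$, Bernstein's inequality applied to $|f|^2$ gives $|\|f\|_N-\|f\|_{\pi_0}|\le C\sqrt{x/N}$ with probability at least $1-2e^{-x}$. A union bound then replaces Lemma~\ref{lem:sampling}.
\end{proof}

\subsection{Shrinking windows}

\begin{proof}[Proof of Theorem~\ref{thm:shrink}]
As in the relative-entropy estimates of~\cite{BV,HL}, we match a cross term of the loss with the growth rate of the density error. Shift the window to $[0,W]$, and let $\|\cdot\|$ be the norm of $L^2(\varpi)$, which is equivalent to the Lebesgue norm. Choose $v^*\in\cV_j$ with $\|v^*-v_\rho\|_{C^2}\le\eps_{\rm app}+W^2$, and put
\[
  \sigma=\eps_{\rm app}+\eps+W^2,\qquad H=\|h_0\|,\qquad Y=\|u_0\|+\|P(v;\rho)|_{t=0}\|+\sigma,\qquad Z=\int\varpi\,h_0\,\nabla\!\cdot u_0 .
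\]
Define $\bar Y$ in the same way from $\bar v$. For $v^*$ this quantity is at most $C\sigma$. Here $P$ denotes either residual. By \eqref{eq:PHL}, both satisfy \eqref{eq:Pdiff}, and both equal $\partial_tu$ plus a second-order expression in $u$ when $\mu=\rho$.

\emph{Step 1: variation over the window.}
The functions $u_0$, $h_0$ and $P(v;\rho)|_{t=0}$ are uniformly bounded in $C^{34d+68}$. Splitting the Fourier series at the frequency $W^{-1/(16d+32)}$ shows that each of them satisfies
\[
  \|f\|_{C^{d+4}}\le CW^{-1/8}\|f\|+CW^2 .
\]
Hence $\|\partial_tu|_{t=0}\|_{C^{d+2}}\le CW^{-1/8}Y$ by \eqref{eq:Pu}. Taylor's formula in time gives
\begin{equation}\label{eq:varu}
  \|u_t-u_0\|_{C^{d+2}}\le CW^{7/8}Y+CW^2\le CY,\qquad\|u_t\|\le CY,\qquad\|u_t\|_{C^{d+2}}\le CW^{-1/8}Y .
\end{equation}
Write $\Gamma(h)-\Gamma(0)=\tilde\Gamma h$, where $\tilde\Gamma$ is bounded in $C^{d+1}$. Then \eqref{eq:h} is a linear transport equation for $h_t-h_0$, with source $\tilde\Gamma h_0-v\cdot\nabla h_0-\dv_\rho u$. Therefore
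\begin{equation}\label{eq:varh}
  \|h_t-h_0\|_{C^{d+1}}\le CW^{7/8}(H+Y).
\end{equation}
The corresponding bounds hold for $\bar v$ and $v^*$.

\emph{Step 2: quadrature.}
By Fourier expansion, the expected squared $H^{-d}$ distance between an empirical measure and $\pi_0$ is at most $C/N$. By Markov's inequality, with probability at least $1-\delta$ this distance is at most $CW$ for all three ensembles. The flows and the weights are bounded in $C^d$, and the Heun error is $O(W^2)$. So at every node $t=t_l$,
\begin{equation}\label{eq:quad}
  \Bigl|\sum_iw^i_lf(X^i_l)-\int f\,\bar w_t\Bigr|\le CW\|f\|_{C^d}\qquad\text{for all }f .
\end{equation}
The computed label and log-density of a particle are within $CW^2$ of $\bar z$ and $\log\bar\mu$ at its computed position.

\emph{Step 3: one regression.}
At a node, the regression loss of $v$ minus that of $v^*$ is
\[
  \sum_iw^i_l\,(u-u^*)\cdot\bigl(u+u^*-2\bar y+O(W^2)\bigr)(t,X^i_l).
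\]
By \eqref{eq:varu} and \eqref{eq:quad}, $\sum_iw_l^i|u-u^*|^2\le CY^2$, so the $O(W^2)$ term contributes at most $C\sigma Y$. Replace the sum by the integral, and then $\bar y_t$ by $-\gamma\nabla h_0$. By \eqref{eq:varu}--\eqref{eq:quad}, this costs at most $CW^{3/4}Y(Y+\bar Y+H)$. Integration by parts gives
\[
  2\gamma\int\bar w_t\,(u_t-u_t^*)\cdot\nabla h_0=-2\gamma Z+O(HY+H^2).
\]
Here we used \eqref{eq:varu} and the bounds $\|u^*\|_{C^1}\le\sigma$, $|\nabla\bar w_t|\le C$, $|\bar w_t-\varpi|\le C(W+|h_0|)$ and $|\nabla\!\cdot u_0|\le C\min(1,W^{-1/8}Y)$. The remaining terms satisfy
\[
  \int\bar w_t\bigl(|u_t|^2-|u_t^*|^2\bigr)\ge C^{-1}\|u_0\|^2-C\bigl(W^{7/4}Y^2+\sigma^2\bigr).
\]
For the regularizer of $v$ we keep only the first node. By \eqref{eq:Pdiff}, \eqref{eq:varh} and \eqref{eq:quad},
\[
  \widehat\cP^2\ge C^{-1}\|P(v;\rho)|_{t=0}\|^2-C\bigl(W^{3/4}Y^2+H^2+\sigma^2\bigr),\qquad
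  (\widehat\cP^*)^2\le C\bigl(H^2+\sigma^2+W^{7/4}\bar Y^2\bigr).
\]
Insert these estimates in $\widehat L(v;\bar v)\le\widehat L(v^*;\bar v)+\eps^2$ and apply Young's inequality. For small $W$ there is $c_1>0$ with
\begin{equation}\label{eq:key}
  c_1Y^2-2\gamma Z\le C\bigl(H^2+\sigma^2+W^{3/2}\bar Y^2\bigr).
\end{equation}

\emph{Step 4: three regressions.}
Since $|Z|\le CW^{-1/8}HY$, inequality \eqref{eq:key} gives $Y\le C(W^{-1/8}H+\sigma+W^{3/4}\bar Y)$. The starting field has $\bar Y\le C+\sigma$. For small $W$, every iterate from the second on therefore has $Y\le C(W^{-1/8}H+\sigma+W^{3/2})$. As $k\ge3$, the last regression has $W^{3/2}\bar Y^2\le C(H^2+\sigma^2)$. The retained field thus satisfies
\[
  c_1Y^2-2\gamma Z\le C(H^2+\sigma^2).
\]

\emph{Step 5: summation over the windows.}
For the retained field, \eqref{eq:h}, \eqref{eq:varu} and \eqref{eq:varh} give
\[
  \frac{\mathrm d}{\mathrm dt}\|h_t\|^2=-2\int\varpi\,h_t\dv_\rho u_t+O(\|h_t\|^2)\le-2Z+C\bigl(HY+H^2+W^{3/4}Y^2\bigr).
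\]
By Step 4, the right-hand side is at most $C(H^2+\sigma^2)$. The hypothesis on $\widehat G^{(j+1)}-\widehat G^{(j)}$ shows that the measures $\varpi$ of consecutive windows differ by a factor $1+O(W)$. Hence
\[
  H_{j+1}^2\le(1+CW)H_j^2+CW\sigma^2,\qquad H_0=0 .
\]
The discrete Gr\"onwall inequality gives $\|h_t\|\le C\sigma$ on $[0,T]$, and $\KL(\mu_t\|\rho_t)\le C\|h_t\|^2$.
\end{proof}

\end{document}
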